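# Return Discrepancy Bounds for Multi-agent Branched Rollouts by Counting Substituted Draws

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the return discrepancy bound of Zhang, Wang, Shen and Zhou (2021) for model-based multi-agent reinforcement learning (MARL). We view a branched rollout as a real trajectory in which some random draws come from substitute distributions. Each substitution costs at most its own error, so the bound follows by counting. The proof treats all agents at once and needs neither a recursion on state distributions nor an intermediate rollout. It also removes one term from the bound and gives the best possible coefficients for the others. The same count yields the bound for full model rollouts and a bound for adaptive opponent-wise rollouts.

## 1 Introduction

In model-based MARL, an agent saves samples by training against a learned dynamics model and learned models of its opponents. This is useful only if the simulated return is close to the real one. The main result of Zhang et al. [2021, Theorem 2] bounds the discrepancy for *branched rollouts*, which follow old policies in the real environment and then run for $k$ steps in the models. Their algorithm AORPO is designed around this bound.

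Their proof splits the distance between joint distributions, propagates state distributions by a recursion, and estimates occupancy measures before and after the branch point. It applies that estimate twice, through an intermediate branched return. A second set of lemmas extends the argument from one opponent to several.

In this paper, we replace these steps by one comparison. For each reward time, we list the individual actions and transitions that lead to it. The likelihood ratio of the simulated list to the real list has one factor for each substituted draw, and the inequality

$$
\Big(1-\prod_c \ell_c\Big)_+\le\sum_c(1-\ell_c)_+\qquad(\ell_c\ge 0)
$$

separates the factors. Taking expectations turns each term on the right into an error bounded by the hypotheses. It remains to count the terms.

The complete proof consists of Appendix A.1 and the lemma in Appendix B. We do not treat the separate convergence statements of Zhang et al.

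## 2 Related Work

Bounds on returns in terms of model error go back to the simulation lemma [Kearns and Singh, 2002]. Lobel and Parr [2024] found its optimal form under uniform errors by tracking the overlap of state distributions. Our example in Section 6 adapts their two-state example. Coupling is another standard route, used by Schulman et al. [2015] for policy changes and by Zhu et al. [2026, Appendix D.3] for model errors.

For branched rollouts, Janner et al. [2019] introduced the single-agent bound and the proof through state marginals. Lai et al. [2020] extended this approach to bidirectional models, and Zhang et al. [2021] to opponent models. Hiraoka et al. [2021, Appendix A.1] observed that the analysis of Janner et al. evaluates time $t$ on a rollout branched at time $t-k$, which is the formalization used below. They, and Fan and Ramadge [2020], also proved bounds for differently defined branched returns.

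Our one lemma is the known chain rule for total variation. Versions appear in Ke et al. [2019, Theorem 3], Ji et al. [2023, Proposition 1] and Block et al. [2023, Lemma G.9], the last two with telescoping proofs. We prove it directly and claim no novelty for the lemma or the elementary inequality behind it. The simplification comes from applying it to a separate trajectory for each reward time, with each agent's action as a separate coordinate. No coupling or value function has to be constructed. We know of no earlier derivation of the branched bound in this way.

## 3 Problem Definition and Branched Rollouts

### 3.1 Problem Definition

Consider an $n$-agent stochastic game with dynamics $\mathcal T$, a fixed initial state distribution and discount factor $\gamma\in[0,1)$. In state $s$, each agent $j$ independently draws an action from $\pi^j(\cdot|s)$. Fix an ego agent $i$, whose reward satisfies $|R^i|\le r_{\max}$. We use discrete notation, and Appendix B covers continuous spaces.

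Let $P_t$ be the law of $(s_0,a_0,\dots,s_t,a_t)$ under $\mathcal T$ and $\pi=(\pi^1,\dots,\pi^n)$. The return is

$$
\eta_i=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E_{P_t}R^i(s_t,a_t). \tag{1}
$$

This is the normalization used in the proofs of Zhang et al. [2021, Lemmas C.3 and C.4], although their problem statement omits the factor $1-\gamma$. For unnormalized returns, every bound below is divided by $1-\gamma$.

### 3.2 Two Kinds of Model Rollouts

Let $\hat{\mathcal T}$ be the dynamics model, $\hat\pi^j$ the model of opponent $j\ne i$, and $\pi_D^j$ the data-collecting policy of agent $j$. Write $P^D_t$ for the trajectory law under $(\mathcal T,\pi_D)$, and $\hat P_t$ for the law under $(\hat{\mathcal T},\pi^i,\hat\pi^{-i})$. The *full model return* $\hat\eta_i$ is (1) with $\hat P_t$ in place of $P_t$.

For a rollout length $k\ge0$ and a reward time $t$, put

$$
h_t=\min(t,k),\qquad b_t=t-h_t .
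$$

The law $Q_t$ follows $(\mathcal T,\pi_D)$ until it reaches $s_{b_t}$. It then follows $(\hat{\mathcal T},\pi^i,\hat\pi^{-i})$ for the remaining $h_t$ transitions and $h_t+1$ joint actions. The *branched return* $\eta_i^{\rm branch}$ is (1) with $Q_t$ in place of $P_t$.

Zhang et al. describe this return in words. The division into $b_t$ real steps and $h_t$ model steps is the one in the proof of their Lemma C.4. For $t>k$, that proof also allows for one extra data-collecting action per agent, which the last part of Theorem 2 covers. Section 6.2 examines other readings.

## 4 Return Discrepancy Bounds

Let $D(p,q)=\frac12\sum_x|p(x)-q(x)|$ be the total variation distance. The policy shifts and the opponent model errors are

$$
\epsilon_\pi^j=\sup_s D\big(\pi^j(\cdot|s),\pi_D^j(\cdot|s)\big),\qquad
\epsilon_{\hat\pi}^j=\sup_s D\big(\pi^j(\cdot|s),\hat\pi^j(\cdot|s)\big).
$$

We abbreviate their totals as

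$$
\delta=\epsilon_\pi^i+\sum_{j\ne i}\epsilon_\pi^j,\qquad \beta=\sum_{j\ne i}\epsilon_{\hat\pi}^j .
$$

The dynamics error $e(s,a)=D\big(\mathcal T(\cdot|s,a),\hat{\mathcal T}(\cdot|s,a)\big)$ is controlled only on average, under the old or the current policies:

$$
\epsilon_m=\sup_t\mathbb E_{P_t^D}\,e(s_t,a_t),\qquad
\epsilon_m'=\sup_t\mathbb E_{P_t}\,e(s_t,a_t).
$$

We begin with the bound for full rollouts.

**Theorem 1** (Zhang et al. [2021, Theorem 1])**.** *The full model return satisfies*

$$
|\eta_i-\hat\eta_i|\le 2r_{\max}\Big[\frac{\gamma(\epsilon_m+2\delta+\beta)}{1-\gamma}+2\delta+\beta\Big].
$$

*Proof.* See Appendix A.2. ∎

For the main result, let $\kappa_k=\gamma+\gamma^2+\dots+\gamma^k$, so that $\kappa_k\le k$.

**Theorem 2.** *For every $k\ge0$,*

$$
|\eta_i-\eta_i^{\rm branch}|\le 2r_{\max}\Big[\underbrace{\kappa_k\,\epsilon_m'}_{\text{model transitions}}+\underbrace{(\kappa_k+1)\,\beta}_{\text{model actions}}+\underbrace{\frac{\gamma^{k+1}}{1-\gamma}\,\delta}_{\text{old actions}}\Big]. \tag{2}
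$$

*In particular, the bound of Zhang et al. [2021, Theorem 2] holds:*

$$
|\eta_i-\eta_i^{\rm branch}|\le 2r_{\max}\Big[k\epsilon_m'+(k+1)\beta+\gamma^{k+1}\delta+\frac{\gamma^{k+1}\delta}{1-\gamma}\Big]. \tag{3}
$$

*Moreover, (3) holds whenever each $Q_t$ is obtained from $P_t$ by using, at any prescribed positions,*

- *$\hat{\mathcal T}$ for at most $k$ transitions;*
- *$\hat\pi^j$ for at most $k+1$ actions of each opponent $j$;*
- *$\pi_D^j$ for at most $t-k+1$ actions of each agent $j$ if $t>k$, and for none if $t\le k$.*

*Proof.* See Appendix A.1. ∎

**Remark.** Each coefficient inside the brackets in (2) is the expected number of times the corresponding substitute is used, when the reward time $t$ has probability $(1-\gamma)\gamma^t$. All expectations of errors in the proof are taken under the real law $P_t$. This is why the average error $\epsilon_m'$ suffices, even though the rollouts start from states visited by the old policies.

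## 5 Adaptive Opponent-wise Rollouts

In AORPO [Zhang et al., 2021, Algorithm 1], the model of opponent $j$ supplies only the first $n^j\le k$ actions after the branch point. Later actions are requested from the real opponent. Modify $Q_t$ accordingly and call the resulting return $\eta_i^{\rm adapt}$. Zhang et al. motivate this scheme by an approximate calculation. Counting gives an inequality.

**Theorem 3.** *For any integers $0\le n^j\le k$,*

$$
|\eta_i-\eta_i^{\rm adapt}|\le 2r_{\max}\Big[\kappa_k\epsilon_m'+\sum_{j\ne i}n^j\epsilon_{\hat\pi}^j+\frac{\gamma^{k+1}}{1-\gamma}\delta\Big].
$$

*Let $\epsilon_*=\min_{j\ne i}\epsilon_{\hat\pi}^j$. For the AORPO choice $n^j=\lfloor k\epsilon_*/\epsilon_{\hat\pi}^j\rfloor$, with $n^j=k$ when $\epsilon_{\hat\pi}^j=0$, the middle term is at most $(n-1)k\epsilon_*$.*

*Proof.* See Appendix A.2. ∎

## 6 A Two-state Game

One game shows that the coefficients in (2) are optimal and tests the conventions of Section 3. It is not needed for the upper bounds.

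The game starts in a state $g$ and has one other state $f$, which is absorbing. Each agent has actions $0$ and $1$. The state remains $g$ if everyone plays $0$, and otherwise becomes $f$. The reward is $r_{\max}>0$ at $(g,\mathbf 0)$ and $-r_{\max}$ elsewhere.

The current policies always play $0$. The policies $\pi_D^j$ and $\hat\pi^j$ play $1$ with probabilities $\epsilon_\pi^j$ and $\epsilon_{\hat\pi}^j$. The dynamics model is exact except at $(g,\mathbf 0)$, where it moves to $f$ with probability $\epsilon_m'$. These parameters equal the errors defined in Section 4, and $\eta_i=r_{\max}$.

### 6.1 Optimality of the Coefficients

Under $Q_t$, the final reward is $r_{\max}$ exactly when no substituted draw departs from the real trajectory. Let $\epsilon_c$ range over the errors of these draws, and let

$$
S_t=\sum_c\epsilon_c=h_t\epsilon_m'+(h_t+1)\beta+b_t\delta .
$$

The gap in expected reward at time $t$ is

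$$
2r_{\max}\Big(1-\prod_c(1-\epsilon_c)\Big)\ge 2r_{\max}(1-e^{-S_t})\ge 2r_{\max}\big(S_t-S_t^2/2\big).
$$

By (5) below, the right side of (2) equals $2r_{\max}(1-\gamma)\sum_t\gamma^tS_t$. Multiply all errors by $\lambda$ and let $\lambda\downarrow0$. Since $\sum_t\gamma^tS_t^2<\infty$, the discrepancy equals the right side of (2) up to $O(\lambda^2)$. Taking one nonzero error at a time shows that no coefficient in (2) can be decreased.

### 6.2 Analysis of the Conventions

**Normalization.** Take $k=1$ and let only $\epsilon_m'$ be nonzero. The gap is $2r_{\max}\epsilon_m'$ at every $t\ge1$, so the unnormalized discrepancy is $2r_{\max}\epsilon_m'\gamma/(1-\gamma)$. This exceeds the right side of (3) when $\gamma>1/2$. The factor $1-\gamma$ in (1) is therefore needed for the original statement to hold.

**Branch point.** Take $\gamma>0$ and let only $\epsilon_\pi^i$ be nonzero, so that the right side of (3) tends to $0$ as $k\to\infty$.

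- If branching occurs at a fixed positive time, the first reward alone gives a discrepancy of at least $2r_{\max}(1-\gamma)\epsilon_\pi^i$.
- If every rollout starts from the discounted state distribution of $\pi_D$, it starts in $f$ with probability at least $\gamma\epsilon_\pi^i$. Any weighted average of its expected rewards then falls short of $\eta_i$ by at least $2r_{\max}\gamma\epsilon_\pi^i$.

Thus (3) is false under both of these readings.

## 7 Conclusion

We proved the branched rollout bound of Zhang et al. by one comparison of trajectory laws and a count of substituted draws. The count gives optimal coefficients and applies equally to full and adaptive rollouts. It also shows where the factor $\gamma^{k+1}$ comes from: rewards at times $t\le k$ involve no data-collecting action.

# Appendix

## A Proofs of the Upper Bounds

We list a trajectory in time order, with each state and each individual agent's action as one draw. Lemma B.1 is applied with $F=R^i(s_t,a_t)$. The weighted sum in (1) is an average over a time $\tau$ with $\Pr(\tau\ge u)=\gamma^u$.

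### A.1 Branched Rollouts

*Proof of Theorem 2.* The laws $P_t$ and $Q_t$ use the same conditional distribution for every draw except the following.

| Real distribution | Substitute | Number of draws | Bound on the mean distance under $P_t$ |
|---|---|---|---|
| $\mathcal T$ | $\hat{\mathcal T}$ | $h_t$ | $\epsilon_m'$ |
| $\pi^j$, each $j\ne i$ | $\hat\pi^j$ | $h_t+1$ | $\epsilon_{\hat\pi}^j$ |
| $\pi^j$, each $j$ | $\pi_D^j$ | $b_t$ | $\epsilon_\pi^j$ |

Lemma B.1 therefore gives

$$
\big|\mathbb E_{P_t}F-\mathbb E_{Q_t}F\big|\le 2r_{\max}\big[h_t\epsilon_m'+(h_t+1)\beta+b_t\delta\big]. \tag{4}
$$

Averaging over $t=\tau$ proves (2), because

$$
\mathbb E\,h_\tau=\sum_{u=1}^k\Pr(\tau\ge u)=\kappa_k,\qquad
\mathbb E\,b_\tau=\sum_{u>k}\Pr(\tau\ge u)=\frac{\gamma^{k+1}}{1-\gamma}. \tag{5}
$$

Since $\kappa_k\le k$, (3) follows. For the last assertion, replace the three counts by their upper bounds $k$, $k+1$ and $b_t+\mathbf 1\{t>k\}$, and use $\Pr(\tau>k)=\gamma^{k+1}$. ∎

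The ego policy may also depend on the opponents' current actions, as in Appendix B.2 of Zhang et al. In that case, list the ego action last in each step and take the supremum defining $\epsilon_\pi^i$ over $(s,a^{-i})$. The proof is unchanged.

### A.2 Full and Adaptive Rollouts

*Proof of Theorem 1.* Apply Lemma B.1 twice with $P=P_t^D$. For $Q=P_t$, the sum of mean distances is at most $(t+1)\delta$. For $Q=\hat P_t$, it is at most $t\epsilon_m+(t+1)(\delta+\beta)$, since $\pi_D^j$ and $\hat\pi^j$ are within $\epsilon_\pi^j+\epsilon_{\hat\pi}^j$ at every state. Add the two bounds and average, using $\mathbb E\,\tau=\gamma/(1-\gamma)$. ∎

*Proof of Theorem 3.* An action requested from a real opponent uses the real conditional distribution and contributes nothing. The count in the second row of the table is thus at most $n^j$, and the other rows are unchanged. Average as before. The AORPO choice satisfies $n^j\epsilon_{\hat\pi}^j\le k\epsilon_*$ for each of the $n-1$ opponents. ∎

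## B A Useful Lemma

**Lemma B.1** (chain rule for total variation)**.** *Let $P$ and $Q$ be laws of $(x_1,\dots,x_N)$ that draw $x_c$ from $p_c(\cdot|x_{<c})$ and $q_c(\cdot|x_{<c})$, respectively. If $|F|\le r_{\max}$, then*

$$
|\mathbb E_PF-\mathbb E_QF|\le 2r_{\max}\sum_{c=1}^N\mathbb E_P\,D\big(p_c(\cdot|x_{<c}),q_c(\cdot|x_{<c})\big).
$$

*Proof.* The left side is at most $2r_{\max}D(P,Q)$. Any two distributions satisfy

$$
D(p,q)=\sum_x\big(p(x)-q(x)\big)_+=\mathbb E_p(1-q/p)_+ . \tag{6}
$$

On the support of $P$, we have $Q/P=\prod_c\ell_c$, where $\ell_c=q_c(x_c|x_{<c})/p_c(x_c|x_{<c})$. Put $z_c=(1-\ell_c)_+\in[0,1]$. Then

$$
(1-Q/P)_+\le1-\prod_c(1-z_c)\le\sum_c z_c .
$$

The first inequality uses $\ell_c\ge1-z_c\ge0$. The second is the union bound for independent events of probabilities $z_c$.

Take expectations under $P$. By (6), the left side becomes $D(P,Q)$. By (6) again, $\mathbb E_P[z_c\mid x_{<c}]=D\big(p_c(\cdot|x_{<c}),q_c(\cdot|x_{<c})\big)$, which gives the claim. ∎

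**Continuous spaces.** On standard Borel spaces, read $p_c$ and $q_c$ as jointly measurable densities with respect to the average of the two kernels. Their products are then the densities of $P$ and $Q$ with respect to the law generated by these averages. The proof holds with integrals in place of sums, and needs no absolute continuity between $P$ and $Q$.
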